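# Efficient Best Arm Identification at the Haystack Rate: The Power and Limits of Sampling Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless best arm identification over a general function class accessed through a sampling oracle. The efficient algorithm of Katz-Samuels, Mason, Jamieson and Nowak pulls an $\epsilon$-good arm within $O(\upsilon L\log n)$ queries, where $n$ is the number of arms, $\upsilon$ is an extended teaching dimension, and $e^{-L}$ is the prior mass of the true function. We give a polynomial-time algorithm that needs $O(h(L+1))$ queries, where $h$ is the haystack dimension. This removes the factor $\log n$ and replaces $\upsilon$ by a quantity that can be smaller by a further factor of order $L$. For any fixed $\eta>0$, the leading term of our bound is $(1+\eta)L/\ln\frac{h}{h-1}$. We prove that this is optimal, including the constant, for every $h\ge3$ and all randomized algorithms that make subexponentially many oracle calls. The lower bound holds even for classes of minimax complexity $O(\log n)$. Finally, we determine the exact rate under unlimited computation, which is better by a factor of order $\log h$.

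## 1 Introduction

A learner who knows that the scores of $n$ arms come from a given function class can often find the best arm with far fewer than $n$ queries, because each observation carries information about the other arms. Useful classes are typically exponentially large, so exploiting this structure is also a computational problem.

There are two general approaches. *Enumeration* stores the surviving functions and greedily removes as many as possible. Amin, Kearns and Syed [2] showed that its cost is at most the haystack dimension times the logarithm of the class size. *Sampling* places a prior on the class and tracks the surviving mass. The algorithm GRAILS of Katz-Samuels, Mason, Jamieson and Nowak [1] takes this route and is efficient. However, as its authors point out, its guarantee loses a factor of $\log n$ times the log inverse prior mass relative to enumeration. They also ask whether the dependence on the prior mass can be weakened.

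We show that the loss relative to enumeration can be avoided entirely. We then show that, with a sampling oracle, the remaining dependence on the prior mass cannot be improved even by a constant factor.

## 2 Problem Setup

We use the model of [1]. There are $n\ge2$ arms and a finite label set $\mathcal Y\subset\mathbb R$. We identify a regressor with its vector of values on the arms, so the class of regressors is a set $\mathcal R\subset\mathbb R^n$. Let $\mathcal D$ round each coordinate to the nearest label, with ties rounded down, and put
$$\mathcal F=\{\mathcal D[r]:r\in\mathcal R\},\qquad S_f=\{r\in\mathcal R:\mathcal D[r]=f\}.$$
Querying arm $i$ reveals $f^*_i$, for a fixed unknown $f^*\in\mathcal F$. Given a prior $\pi$ on $\mathcal R$ with $\pi(S_{f^*})>0$, let
$$L=\ln\frac1{\pi(S_{f^*})}.$$
Fix $\epsilon\ge0$. Arm $i$ is *good* for $f$ if $f_i\le\min_jf_j+\epsilon$. Let $T$ be the first round in which an arm good for $f^*$ is queried, with $T=\infty$ if there is none.

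The *sampling oracle* takes a polyhedron $P\subset\mathbb R^n$, given by open or closed halfspaces. It returns an independent draw from $\pi(\cdot\mid P)$, or reports that $\pi(P)=0$.

We use three measures of complexity.

- **Minimax complexity.** $\Lambda$ is the least worst-case number of queries with which a deterministic algorithm that knows $\mathcal F$ can output a good arm.
- **Extended teaching dimension.** $\upsilon$ is the least integer such that, for every $g\in\mathcal Y^n$, there are a set $I$ of at most $\upsilon$ arms and an arm $j$ that is good for every $f\in\mathcal F$ agreeing with $g$ on $I$.
- **Haystack dimension.** An observation $(i,y)$ *removes* $f$ if $f_i\ne y$ or $i$ is good for $f$. For nonempty $G\subset\mathcal F$, define
$$\gamma(G)=\max_{i\in[n]}\min_{y\in\mathcal Y}\frac{|\{f\in G:(i,y)\text{ removes }f\}|}{|G|},\qquad \mathrm{HD}=\max_G\frac1{\gamma(G)}.$$

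These satisfy
$$\mathrm{HD}-1\le\upsilon\le\Lambda. \tag{1}$$
The second inequality is proved in [1]. The first is proved there for $\epsilon=0$, and the same argument applies in general. Given $G$, let $g_i$ be a label for which $(i,g_i)$ removes the fewest members of $G$, and take $I,j$ for this $g$. The observations $(i,g_i)$ with $i\in I\cup\{j\}$ together remove all of $G$, so $\gamma(G)\ge1/(\upsilon+1)$.

The main theorem of [1] (Theorem 2 there) states that GRAILS achieves
$$T=O(\upsilon L\log n). \tag{2}$$

For $h\ge2$, write $\lambda(h)=\ln\frac h{h-1}$, so that $1/h\le\lambda(h)\le\ln2$. Let $H$ denote binary entropy in nats. Then $\lambda(h)$ is the min-entropy of a coin with bias $1/h$, and $H(1/h)\ge\lambda(h)$ is its Shannon entropy. For classes with $\mathrm{HD}\le h$, our contributions are the following.

- **Efficient upper bound.** We improve (2) to $T\le20h(L+1)$. For $L\gg\log n$, the bound approaches $L/\lambda(h)\le hL$ (Theorem 2).
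- **Matching oracle lower bound.** Every oracle-efficient algorithm needs $(1-o(1))L/\lambda(h)$ queries, even when $\Lambda$ is exponentially smaller (Theorem 1).
- **Unlimited computation.** The optimal leading term remains $L/\lambda(h)$ for deterministic algorithms and becomes $L/H(1/h)$ for randomized ones (Theorems 3 and 4).

The lower bounds hold for each fixed $h\ge3$. All proofs are in the appendix.

## 3 Related Work

The closest results are (2) and the bound $O(\mathrm{HD}\log|\mathcal F|)$ of [2], whose algorithm enumerates $\mathcal F$. We use the greedy rule of [2] and the decomposition of the version space from [1]. Solving a covering problem on a random sample and repeating on the remainder is also an established idea, found in Clarkson's algorithm [3] and in element sampling for set cover [4]. Our upper bound combines these ingredients.

**Exact learning:** Moshkov [5] and Hegedüs [6] bounded membership query complexity using the extended teaching dimension. For explicitly listed classes, Bshouty and Makhoul [7] analyzed the greedy algorithm using a density parameter analogous to $\mathrm{HD}$. They showed that improving its leading constant is NP-hard, and that random classes separate density from the extended teaching dimension. We also use random classes.

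**Entropy arguments:** Li, Liang and Mussmann [8] used entropy to save a logarithmic factor in the average depth of greedy trees. Arunachalam, Gilani and Mande [9], building on [10], proved a randomized exact learning bound $O(d\log|\mathcal F|/(1+\log d))$, where $d$ is a fractional extended teaching dimension. Theorem 3 follows the same entropy and minimax approach. It treats best arm identification with arbitrary priors, uses the unweighted haystack dimension, and obtains the sharp constant.

**Computational lower bounds:** Brukhim, Pacchiano, Dudík and Schapire [11] proved hardness of noiseless bandit learning with exponentially many arms, assuming $\mathrm{RP}\ne\mathrm{NP}$. Attias, Hanneke and Ramaswami [12] proved ERM oracle lower bounds for online learning. Theorem 1 is unconditional, permits time polynomial in the number of arms, and allows sampling conditioned on general polyhedra.

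## 4 No Free Lunch for Oracle-Efficient Algorithms

Call a randomized algorithm *$Q$-bounded* if it accesses $(\mathcal R,\pi)$ only through at most $Q$ oracle calls, each using at most $Q$ halfspaces. Its other computation is unrestricted.

**Theorem 1.** *Fix a real $h\ge3$ and $\eta\in(0,1)$. There are $c,C,K_0>0$ with the following property. Let $K\ge K_0$, $n$ and $Q$ be integers, with $n$ even and*
$$C\ln K\le n\le Q\le K^c.$$
*For every $Q$-bounded algorithm there is an instance with $\mathcal Y=\{-1,0,1\}$, $\epsilon=0$ and $\pi(S_f)=1/K$ for all $f\in\mathcal F$, such that*
$$\mathrm{HD}\le h,\qquad \Lambda\le\lceil14h\ln Q\rceil,\qquad \mathbb P\left(T>(1-\eta)\frac L{\lambda(h)}\right)\ge1-\eta.$$

Take $n=\Theta(\ln K)$ and $Q=n^{O(1)}$. Then $O(\log n)$ queries suffice for a learner who knows the class, while the oracle-efficient learner needs $\Omega(L)=\Omega(n)$. In particular, no oracle-efficient algorithm can guarantee $\operatorname{poly}(\Lambda,\log n)\,L^{1-\alpha}$ queries for a fixed $\alpha>0$. This answers negatively, for general sampling oracles, the question in [1] of whether a weaker function of the prior mass suffices. Since $L=\ln|\mathcal F|$ in these instances, the theorem does not address replacing $L$ by $\ln|\mathcal F|$.

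**Techniques:** We hide a sparse target among many denser decoys. Almost every query to the target returns the majority label, which eliminates only about a $1/h$ fraction of the decoys. The difficulty is that a halfspace might isolate the target by its sparsity. To prevent this, each decoy is distributed as an average of several target-like vectors. A convex set with a noticeable chance of containing the target then contains many decoys.

## 5 An Optimal Efficient Algorithm for Best Arm Identification

### 5.1 The Algorithm

Let $U$ be the set of arms queried so far. As in [1], define for each $l\in[n]$
$$V_l(U)=\{r\in\mathbb R^n:\ \mathcal D[r_i]=f^*_i\text{ and }\mathcal D[r_l]<f^*_i-\epsilon\ \text{ for all }i\in U\}.$$
Each $V_l(U)$ is an axis-parallel box, possibly empty or unbounded. These are the only sets passed to the oracle, and they are the sets from which GRAILS samples. Convexity of $\mathcal R$ is not needed for our analysis.

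The haystack dimension controls uniform distributions on subsets of $\mathcal F$, whereas the conditioned prior may be far from uniform. We therefore draw a sample, discard its multiplicities, and keep querying until every sampled function has been removed.

> **Subroutine Clear$(G)$.**
> 1. Delete from $G$ all functions removed by past observations.
> 2. While $G\ne\emptyset$, query an arm attaining the maximum in $\gamma(G)$, add it to $U$, and delete the functions that the observation removes.

For $\eta\in(0,1]$ and $\delta\in(0,1)$, set
$$M=\lceil n+8\ln(2n/\delta)\rceil,\qquad B=\lceil(2nM)^{1/\eta}\rceil,\qquad N=MB.$$

> **Algorithm 1 (Sample-and-Clear).** Start with $U=\emptyset$.
>
> *Warm-up.* Draw $N$ regressors from $\pi$ and round them. For $j=0,\dots,\lceil\log_2\log_2N\rceil$, run Clear$(G_j)$, where $G_j$ is the set of functions occurring at least $N/2^{2^j}$ times.
>
> *Phases.* Repeat:
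> 1. If $\pi(V_l(U))=0$ for every $l$, return an arm of $U$ with the smallest label.
> 2. For every $l$ with $\pi(V_l(U))>0$, draw $N$ regressors from $\pi(\cdot\mid V_l(U))$.
> 3. Run Clear$(G)$, where $G$ is the set of distinct roundings of these draws.

The algorithm does not need to know $\mathrm{HD}$ or $L$. The warm-up serves only to avoid an additive term when the target has large prior mass.

### 5.2 The Upper Bound

Let $L_{\max}$ be the largest value of $\ln(1/\pi(S_f))$ over functions with positive mass.

**Theorem 2.** *Let $\epsilon\ge0$ and $h\ge\max\{2,\mathrm{HD}\}$. Algorithm 1 makes at most $2n^2N$ oracle calls, performs $(n\ln(2/\delta))^{O(1/\eta)}$ other operations, and returns a good arm with probability one. With probability at least $1-\delta$,*
$$T\le\min\left\{20h(L+1),\ \frac{(1+\eta)L+18\ln B}{\lambda(h)}\right\},$$
*and it stops after at most $\big((1+\eta)L_{\max}+18\ln B\big)/\lambda(h)$ queries.*

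Here $\ln B=O(\eta^{-1}\log(n\ln(2/\delta)))$, so the second bound matches Theorem 1 when $L\gg\log n$. The first bound already holds for $\eta=1$, with $O(n^3M^2)$ oracle calls. As with the sample-based implementation of GRAILS, the query bound holds with high probability.

**Comparison to prior work:** By (1), Theorem 2 improves (2) by a factor $\Omega(\log n)$ whenever $\upsilon,L\ge1$. The improvement can be polynomial. Theorem 4 below supplies classes with $\mathrm{HD}\le3$, $\upsilon=\Omega(L)$ and $n=\Theta(L^3)$. For these classes the guarantee (2) is of order at least $L^2\log L$, while ours is $O(L)$. For a uniform prior we recover the $O(\mathrm{HD}\log|\mathcal F|)$ bound of [2] without enumeration.

## 6 Best Arm Identification with Unlimited Computation

We now let the learner know $\mathcal F$ and $\pi$. A randomized learner can then progress at the Shannon entropy rate.

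**Theorem 3.** *Let $\epsilon\ge0$, $h\ge\max\{2,\mathrm{HD}\}$ and $\eta\in(0,1)$. There is a randomized algorithm such that, for every target with positive prior mass,*
$$\mathbb E[T]\le\frac L{(1-\eta)H(1/h)}+\frac{16h\ln(4n)}{\eta^2}.$$

This rate is optimal, and randomization is necessary to attain it.

**Theorem 4.** *Let $h,\eta,K,n$ be as in Theorem 1, and let $\epsilon=0$. There is a class of $K$ functions with the uniform prior and $\mathrm{HD}\le h$ such that:*

1. *$\upsilon>(1-\eta)L/\lambda(h)$, and every deterministic algorithm has $T>(1-\eta)L/\lambda(h)$ on some target.*
2. *Every randomized algorithm has $\mathbb P\big(T>(1-\eta)L/H(1/h)\big)\ge1-\eta$ on some target.*

Thus, in the worst case over classes with $\mathrm{HD}\le h$ and $L\gg\log n$, oracle efficiency costs a factor $H(1/h)/\lambda(h)$. This factor is asymptotic to $\ln h$ as $h\to\infty$.

## 7 Conclusion

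We have determined the leading term of the query complexity of best arm identification with a sampling oracle, as a function of the haystack dimension and the prior mass. Two limitations remain. Our hard instances use finite sets $\mathcal R$, so they do not exclude better bounds for convex classes with log-concave priors. Also, the degree of our polynomial running time grows as the constant approaches its optimum, and we do not know whether this is necessary.

## A Oracle Lower Bound Proofs

Write $\lambda=\lambda(h)$ and $L=\ln K$. Constants may depend on $h$ and $\eta$. All $o(1)$ terms vanish as $K\to\infty$, uniformly over $n$, $Q$ and the algorithm.

### A.1 The Construction

Choose $p\in(1/h,1/2)$ close enough to $1/h$ that
$$\ln\frac1{1-p}\le(1+\eta/2)\lambda,\qquad H(p)\le(1+\eta)H(1/h). \tag{3}$$
For an integer $k\ge2$, let $a\in(0,1)$ solve
$$\tfrac14(1-a)+\tfrac34(1-a)^k=1-p.$$
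Then $a\le p$ and $(1-a)^k\ge1/3$, so $a\le(\ln3)/k$. Fix $k$ large enough that
$$2a\ln(4/a)\le\eta\lambda/2. \tag{4}$$
Set
$$c=\frac{\eta^2}{20k},\qquad m=\frac n2,\qquad t_0=\left\lfloor\frac{(1-\eta)L}{\lambda}\right\rfloor.$$
We take $C$ large enough that $(t_0+1)/m\le\eta/4$ and that Lemma 2 below holds.

Let $\nu$ put mass $a$ on $k$ and mass $1-a$ on $0$. Let $\mu$ be the law of a variable that is, with probability $1/4$, one draw from $\nu$, and otherwise the average of $k$ independent draws from $\nu$. Then $\mu$ is supported on $\{0,\dots,k\}$, with
$$\mu(0)=1-p,\qquad\mu(k)\ge a/4.$$

Draw independently $z^0\sim\nu^m$ and $z^1,\dots,z^{K-1}\sim\mu^m$. Index $0$ is the *target* and the other indices are *decoys*. The *pattern* $u^j\in\{0,1\}^m$ indicates the nonzero coordinates of $z^j$.

There are $m$ *signal arms* followed by $m$ *prize arms*. Given prizes $b_0,\dots,b_{K-1}\in[m]$, to be specified later, let
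$$r^j=(z^j,-e_{b_j}),\qquad\text{so that}\qquad \mathcal D[r^j]=(u^j,-e_{b_j}).$$
Let $\pi$ be uniform on these regressors. The unique best arm of function $j$ is prize arm $b_j$.

**Lemma 1.** *For every $d$ and every convex $A\subset\mathbb R^d$, we have $\mu^d(A)\ge\nu^d(A)^k$.*

*Proof.* Mark each coordinate independently with probability $1/4$. Form vectors $Z^1,\dots,Z^k$ that share one draw from $\nu$ on each marked coordinate and use independent draws elsewhere. Each has law $\nu^d$, and their average has law $\mu^d$. Conditional on the marks and shared values $\omega$, the vectors are i.i.d. Convexity of $A$ and Jensen's inequality give
$$\mu^d(A)\ge\mathbb P(Z^1,\dots,Z^k\in A)=\mathbb E\big[\mathbb P(Z^1\in A\mid\omega)^k\big]\ge\nu^d(A)^k.\qquad\square$$

**Lemma 2.** *If $C$ is large enough, the following hold with probability $1-o(1)$.*

1. *Any two of the $K$ patterns differ on at least $m/(2h)$ arms.*
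2. *For every set of $s\ge2$ patterns, there is a signal arm on which each of the labels $0$ and $1$ occurs at least $s/h$ times.*
3. *Every intersection $A\subset\mathbb R^m$ of at most $Q$ halfspaces with $(K-1)\mu^m(A)\ge K^{\eta^2/2}$ contains $z^j$ for at least $K^{\eta^2/2}/2$ decoys $j$.*

*In particular, $|\mathcal F|=K$ and $\mathrm{HD}\le h$ for every choice of prizes.*

*Proof.* **Step 1: Distances.** Two decoy patterns differ at a given arm with probability $2p(1-p)\ge p$. A decoy and the target differ with probability $p+a(1-2p)\ge p$. By Hoeffding's inequality, part 1 fails with probability at most $K^2e^{-m/(2h^2)}=o(1)$.

**Step 2: Splitting large sets.** Since $p(1-p)>\frac1h(1-\frac1h)$, there are constants $\xi>0$ and $s_0$ such that
$$\frac{(s-1)(s-2)}{s^2}\big(p(1-p)-\xi\big)\ge\frac1h\left(1-\frac1h\right)\quad\text{for all }s\ge s_0.$$
Except with probability $K^2e^{-8\xi^2m}=o(1)$, any two decoy patterns differ on at least $2(p(1-p)-\xi)m$ arms.

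Take $s\ge s_0$ patterns, and let $q_i$ be the fraction with label $1$ on arm $i$. At least $s-1$ of them are decoys. Counting disagreeing pairs gives
$$\sum_{i=1}^ms^2q_i(1-q_i)\ge(s-1)(s-2)\big(p(1-p)-\xi\big)m.$$
Hence some $i$ has $q_i(1-q_i)\ge\frac1h(1-\frac1h)$, which means $q_i\in[1/h,1-1/h]$.

**Step 3: Splitting small sets.** Each pattern takes each label with probability at least $a$. For a fixed set of $2\le s<s_0$ patterns, a given arm therefore has exactly $\lfloor s/2\rfloor$ ones with probability at least $a^{s_0}$. Every such set has such an arm, except with probability $K^{s_0}\exp(-a^{s_0}m)=o(1)$. Since $\lfloor s/2\rfloor\ge s/3\ge s/h$, this proves part 2. Singletons have $\gamma=1$, so $\mathrm{HD}\le h$.

**Step 4: Polyhedra.** Only the intersection of $A$ with $\{0,\dots,k\}^m$ matters. Halfspaces have VC dimension $m+1$, so by Sauer's lemma they cut out at most $((k+1)^m+1)^{m+1}$ subsets of this grid. There are thus $\exp(O(Qm^2))$ sets to consider. By Chernoff's bound, each violates part 3 with probability at most $\exp(-K^{\eta^2/2}/8)$. Since $Qm^2\le K^{3c}=o(K^{\eta^2/2})$, a union bound finishes the proof. $\square$

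### A.2 Proof of Theorem 1

Let $\ell=\lceil14h\ln Q\rceil$. Draw a tuple $W$ of $\ell$ independent uniform signal arms and an independent uniformly random map $\phi:\{0,1\}^\ell\to[m]$. Set
$$b_j=\phi(u^j|_W),\qquad f^*=\mathcal D[r^0].$$
Querying $W$ determines the best arm, so $\Lambda\le\ell$. We stop the given algorithm after $t_0$ queries and show that it is unlikely to have queried prize arm $b_0$.

**Step 1: Implementing the oracle.** For a polyhedron $P$ and $b\in[m]$, define the slice
$$P_b=\{z\in\mathbb R^m:(z,-e_b)\in P\}.$$
At each call, draw a fresh uniform ordering of $\{0,\dots,K-1\}\times[m]$. List in this order the pairs $(j,b)$ with $z^j\in P_b$. Scan the list, *inspecting* the prize $b_j$ at each pair, and return $r^j$ at the first pair with $b_j=b$. If there is none, report mass zero. This is an exact sampling oracle for $\pi$.

**Step 2: An ideal game.** Consider a second game with the same vectors $z^j$, tuple $W$, orderings and algorithmic coins, but with three changes:

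- The prizes are independent and uniform.
- Scans skip all pairs with $j=0$.
- Every query to a prize arm is answered with $0$.

Let $\mathcal J$ be the set of decoys inspected in the ideal game. Define the following events in that game.

- $E_1$: prize arm $b_0$ is queried.
- $E_2$: two distinct indices in $\mathcal J\cup\{0\}$ have the same pattern on $W$.
- $E_3$: some scan reaches a pair with $j=0$.

In the real game, generate $\phi$ lazily. First set $\phi(u^0|_W)$ to the ideal prize $b_0$. When a decoy $j$ is inspected and $\phi(u^j|_W)$ is still unset, set it to the ideal prize $b_j$. Fill in the other values independently at the end. Each assignment uses a fresh uniform variable, so this generates the real game with the correct law. Outside $E_1\cup E_2\cup E_3$, the two games have the same transcript and $T>t_0$ in the real game.

We now work in the ideal game.

**Step 3: Bounding $E_1$ and $E_2$.** The transcript is independent of $b_0$, so
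$$\mathbb P(E_1)\le t_0/m\le\eta/4.$$
The first inspection of any decoy ends the current call with conditional probability $1/m$. At most $Q$ calls end, so $\mathbb E|\mathcal J|\le Qm$. By Markov's inequality,
$$\mathbb P(|\mathcal J|>Q^3)\le1/Q. \tag{5}$$
The tuple $W$ is independent of the patterns and of $\mathcal J$. If Lemma 2(1) holds and $|\mathcal J|\le Q^3$, then the conditional probability of $E_2$ is at most
$$Q^6\left(1-\frac1{2h}\right)^\ell\le\frac1Q.$$
Thus $\mathbb P(E_2)=o(1)$.

**Step 4: Every slice containing the target contains many decoys.** Condition on all randomness other than $z^0$. The transcript depends on $z^0$ only through the queried signal coordinates. Their labels determine their values, which are $0$ or $k$. Given the transcript before any call, the unqueried coordinates are therefore i.i.d. with law $\nu$.

For a call $P$, let $\sigma_b$ be the conditional probability that $z^0\in P_b$, given this transcript. A union bound over calls and slices shows that
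$$\mathbb P\big(z^0\in P_b\text{ and }\sigma_b<Q^{-3}\text{ for some call and some }b\big)\le Qm\,Q^{-3}\le1/Q.$$
The number of queried nonzero coordinates is dominated by a $\mathrm{Binomial}(t_0,a)$ variable, so it is at most $2at_0$ with probability $1-o(1)$.

Suppose that neither exceptional event occurs, and that $z^0\in P_b$ for some call. Fix the coordinates queried before this call at their values in $z^0$. The resulting section of $P_b$ is convex and has measure $\sigma_b$ under the product of copies of $\nu$. Lemma 1, (3) and (4) give
$$\mu^m(P_b)\ge(1-p)^{t_0}(a/4)^{2at_0}\sigma_b^k\ge e^{-(1+\eta)\lambda t_0}Q^{-3k}\ge K^{-1+\eta^2-3\eta^2/20}.$$
For large $K$, Lemma 2(3) applies to $P_b$. Hence, with probability $1-o(1)$, every list containing a target pair contains at least $K^{\eta^2/2}/2$ decoy pairs.

**Step 5: Bounding $E_3$.** If $|\mathcal J|\le Q^3$, each scan visits at most $mQ^3\le Q^4$ decoy pairs. It can then reach a target pair only if one lies among the first $Q^4+1$ entries of its list.

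Each list has at most $m$ target pairs, and its order is uniform given its contents and the past. The probability that some list of length at least $K^{\eta^2/2}/2$ has a target pair this early is therefore at most
$$Q\cdot\frac{m(Q^4+1)}{K^{\eta^2/2}/2}\le4K^{6c-\eta^2/2}=o(1).$$
Together with (5) and Step 4, this gives $\mathbb P(E_3)=o(1)$.

**Step 6: Fixing an instance.** With probability at least $1-\eta/4-o(1)\ge1-\eta$, the conclusions of Lemma 2 hold and $T>t_0$ in the real game. By averaging, some fixed instance satisfying Lemma 2 has $\mathbb P(T>t_0)\ge1-\eta$. Finally, $T>t_0$ implies $T\ge t_0+1>(1-\eta)L/\lambda$. $\square$

## B Efficient Algorithm Proofs

Write $\lambda=\lambda(h)$, where $h\ge\max\{2,\mathrm{HD}\}$. The following facts are immediate from the definition of $V_l(U)$.

- **(V1)** If $U\subset U'$, then $V_l(U')\subset V_l(U)$.
- **(V2)** If $r\in V_l(U)$, then no observation on $U$ removes $\mathcal D[r]$.
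- **(V3)** If $U$ contains no good arm and $l^*$ minimizes $f^*$, then $S_{f^*}\subset V_{l^*}(U)$.

**Lemma 3.** *If $|G|\le s$ with $s\ge1$, then Clear$(G)$ makes at most $\ln(2s)/\lambda$ queries, all to new arms.*

*Proof.* Each query removes at least a $1/h$ fraction of the remaining functions, whatever its answer. Query $t$ is therefore made only if $se^{-\lambda(t-1)}\ge1$. Since $\lambda\le\ln2$, this implies $t\le1+(\ln s)/\lambda\le\ln(2s)/\lambda$. An arm already queried removes nothing under its known label, so it cannot attain $\gamma(G)>0$. $\square$

By (V2), every phase that draws samples makes at least one query. There are consequently at most $n$ such phases.

**Lemma 4.** *With probability at least $1-\delta/2$, every phase, beginning with $U$ and ending with $U'$, satisfies*
$$\pi(V_l(U'))\le\pi(V_l(U))/B\qquad\text{for all }l.$$

*Proof.* Condition on the history before a phase and fix $l$. If $\pi(V_l(U))=0$, the claim follows from (V1). Otherwise, call a set $U''\supset U$ *large* if $\pi(V_l(U''))>\pi(V_l(U))/B$. Because $f^*$ is fixed, the box $V_l(U'')$ is determined by $U''$, and there are at most $2^n$ large sets.

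For a fixed large set, the probability that none of the $N$ draws from $V_l(U)$ lies in $V_l(U'')$ is at most $(1-1/B)^N\le e^{-M}$. So the box of every large set contains a draw, except with probability
$$2^ne^{-M}\le\frac\delta{2n^2}.$$
At the end of the phase, all sampled functions have been removed. By (V2), $V_l(U')$ contains no draw, so $U'$ is not large. A union bound over $n$ indices and at most $n$ phases proves the lemma. $\square$

**Proof of Theorem 2.**

**Step 1: Correctness and running time.** By (V3) and $\pi(S_{f^*})>0$, the algorithm stops only when $U$ contains a good arm. An arm of $U$ with the smallest label is then good. The number of oracle calls is at most $N+n^2N+n\le2n^2N$. Each set passed to Clear has at most $nN$ members, and an arm attaining $\gamma(G)$ is found by counting labels. The number of operations is thus polynomial in $n$ and $N$.

**Step 2: Cost of the warm-up.** We have $|G_j|\le2^{2^j}$. By Lemma 3, stages $0,\dots,j$ together cost at most
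$$\sum_{i=0}^j\frac{(1+2^i)\ln2}\lambda\le\frac{4\cdot2^j\ln2}\lambda. \tag{6}$$
The last stage has $2^j\le2\log_2N$, and $N\le B^2$. The whole warm-up therefore costs at most $16\ln B/\lambda$ queries.

**Step 3: Cost of the phases.** By Lemma 3 and $2nM\le B^\eta$, each phase costs at most
$$\frac{\ln(2nMB)}\lambda\le\frac{(1+\eta)\ln B}\lambda.$$
On the event of Lemma 4, every box has mass less than $e^{-L}$ after $\lfloor L/\ln B\rfloor+1$ phases, unless the algorithm has already stopped. In either case a good arm has been queried, by (V3). Adding the warm-up gives
$$T\le\frac{(1+\eta)(L+\ln B)+16\ln B}\lambda\le\frac{(1+\eta)L+18\ln B}\lambda. \tag{7}$$
Each $V_l(U)\cap\mathcal R$ is a union of cells $S_f$, so its mass is zero once it is less than $e^{-L_{\max}}$. The same calculation with $L_{\max}$ bounds the stopping time.

**Step 4: Removing the additive term.** If $L>\ln B$, then (7) gives $T\le20L/\lambda\le20hL$.

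Suppose instead that $L\le\ln B$. The number of occurrences of $f^*$ in the warm-up sample has mean $Ne^{-L}\ge M$. By Chernoff's bound, it is at least $Ne^{-L}/2$, except with probability $e^{-M/8}\le\delta/2$.

Let $j\ge0$ be least with $2^{2^j}\ge2e^L$. This stage exists because $2e^L\le2B\le N$. We have $f^*\in G_j$ and $2^j\le2\log_2(2e^L)$. Clear can remove $f^*$ only through a query to a good arm, so (6) gives
$$T\le8(L+\ln2)/\lambda\le20h(L+1).$$
The total failure probability is at most $\delta$. $\square$

## C Unlimited Computation Proofs

### C.1 Proof of Theorem 3

Put $D=16\ln(4n)/\eta^2$ and $\theta=1/(hD)$.

**Lemma 5.** *Let $\rho$ be a distribution on $\mathcal F$ under which each arm is good with probability at most $\theta$. Then some arm $i$ satisfies*
$$\max_y\rho(f_i=y)\le1-(1-\eta)/h.$$

*Proof.* Suppose instead that each arm $i$ has a label $g_i$ with $\rho(f_i\ne g_i)<(1-\eta)/h$. Every function has a good arm, so $\rho(f)\le\theta$ for all $f$. Form $G$ by including each $f$ independently with probability $\rho(f)/\theta$. Let $R_i$ count the members of $G$ removed by $(i,g_i)$. Then
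$$\mathbb E|G|=hD,\qquad\mathbb ER_i\le(1-\eta)D+1\le(1-3\eta/4)D.$$
Bernstein's inequality and Chernoff's bound give
$$\mathbb P\big(R_i\ge(1-\eta/4)D\big)\le e^{-\eta^2D/8},\qquad\mathbb P\big(|G|\le(1-\eta/4)hD\big)\le e^{-\eta^2hD/32}.$$
Each of these $n+1$ probabilities is at most $1/(4n)$. Some nonempty $G$ therefore has $R_i<|G|/h$ for all $i$, contradicting $\gamma(G)\ge1/h$. $\square$

**Step 1: A strategy for a known target distribution.** Let $f^*\sim\rho$, where $\rho$ is any distribution on the functions of positive prior mass. At round $t$, let $\rho_t$ be $\rho$ conditioned on not being removed by past observations. This is the law of $f^*$ given the past labels and $T\ge t$.

If some arm is good with $\rho_t$-probability greater than $\theta$, query it. Otherwise, query an arm supplied by Lemma 5. Both rules choose a new arm. If the conditioning event has probability zero, query the remaining arms in a fixed order. Let $T_1$ and $T_2$ count the queries of the two types up to round $T$, so that $T=T_1+T_2$ almost surely.

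**Step 2: Counting queries.** A query of the first type finds a good arm with conditional probability greater than $\theta$. Hence $\mathbb ET_1\le1/\theta=hD$.

For $q\le1/2$, a distribution whose largest atom is at most $1-q$ has entropy at least $H(q)$. Indeed, if that atom has mass at least $1/2$, merge all other atoms, and otherwise the entropy is at least $\ln2$. By concavity of $H$, the answer to a query of the second type therefore has conditional entropy at least
$$H\big((1-\eta)/h\big)\ge(1-\eta)H(1/h).$$

For $t\le T$, let $Z_t$ consist of the $t$th label and the indicator of $T=t$. Let $Z_t$ be blank for $t>T$. The sequence $(Z_1,\dots,Z_n)$ is a function of $f^*$. Writing $\operatorname{Ent}$ for Shannon entropy, the chain rule and Gibbs' inequality yield
$$(1-\eta)H(1/h)\,\mathbb ET_2\le\sum_t\operatorname{Ent}(Z_t\mid Z_{<t})\le\operatorname{Ent}(\rho)\le\mathbb E_{f\sim\rho}\ln\frac1{\pi(S_f)}.$$

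**Step 3: Minimax.** Consider the finite game between deterministic strategies that query every arm once and targets $f$ of positive prior mass, with payoff
$$T-\frac{\ln(1/\pi(S_f))}{(1-\eta)H(1/h)}.$$
Against every distribution on targets, Step 2 gives a strategy with expected payoff at most $hD$. By the minimax theorem, one mixed strategy achieves this bound against every target. $\square$

### C.2 Proof of Theorem 4

Use the construction of Appendix A.1 with independent uniform prizes.

**Step 1: Fixing the class.** A *partial pattern* $w$ assigns labels in $\{0,1\}$ to some of the signal arms. Let $q(w)$ be the probability that i.i.d. $\mathrm{Bernoulli}(p)$ labels match $w$. Call $w$ *heavy* if $q(w)\ge K^{-1+\eta^2/2}$.

For a heavy $w$ and a set $A$ of at least $m/2$ prize arms, the number of decoys matching $w$ with prize in $A$ is binomial, with mean $(K-1)q(w)|A|/m\ge K^{\eta^2/2}/4$. By Chernoff's bound, this number is at least
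$$(1-\eta/4)(K-1)q(w)|A|/m \tag{8}$$
simultaneously for all such $w$ and $A$, except with probability $6^m\exp(-\eta^2K^{\eta^2/2}/128)=o(1)$. Fix a class satisfying this property and Lemma 2.

**Step 2: Deterministic algorithms.** By (3), an all-zero partial pattern on at most $t_0$ arms has probability at least $K^{-1+\eta/2}$, so it is heavy. Take any set $I$ of at most $t_0$ arms and any arm $j$. Apply (8) to the zero pattern on the signal arms of $I$, with $A$ the prize arms outside $I\cup\{j\}$. It shows that some function vanishes on $I$ and has its best arm outside $I\cup\{j\}$.

Taking $g=0$ in the definition of $\upsilon$ gives $\upsilon>t_0$. Taking $I$ to be the first $t_0$ arms queried by a deterministic algorithm when all answers are zero gives a target with $T>t_0$. This proves part 1.

**Step 3: Randomized algorithms.** Let $t_1=\lfloor(1-\eta)L/H(1/h)\rfloor\le t_0$. Fix the algorithm's coins, stop it after $t_1$ queries, and answer every prize query with zero. This defines a decision tree whose leaves are partial patterns $w$ partitioning $\{0,1\}^m$. The set $A_w$ of prize arms not queried on the path to $w$ has size at least $(1-\eta/4)m$. Every function matching $w$ with prize in $A_w$ has $T>t_1$.

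Under i.i.d. $\mathrm{Bernoulli}(p)$ labels, $-\ln q(w)$ at the leaf reached is dominated by a sum of $t_1$ i.i.d. bounded nonnegative variables of mean $H(p)$. By (3), $t_1H(p)\le(1-\eta^2)L$. Hoeffding's inequality therefore shows that the heavy leaves have total probability $1-o(1)$. Summing (8) over these leaves, at least
$$(1-\eta/4)^2(1-o(1))(K-1)\ge(1-\eta)K$$
targets have $T>t_1$. Averaging over the coins gives a single target with $\mathbb P(T>t_1)\ge1-\eta$, which proves part 2. $\square$
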